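\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\T{\mathcal T}
\def\M{\mathcal M}
\def\e{\varepsilon}
\def\one{\mathbf 1}
\def\risk{\mathcal R}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\Var}{Var}

\title{A correlated-input approach to multifidelity distribution estimation at the cost of the mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multifidelity methods are much less effective for distributions than for means. A surrogate with error $\delta$ reduces the variance of a mean estimator to order $\delta^2$, but that of a cumulative distribution function (CDF) estimator only to order $\delta$. In this paper, we determine how much of this loss can be avoided. We evaluate black-box models along random circles in a Gaussian input space of any dimension and reuse each expensive correction along an arc. Suppose that a model of cost $c$ has error $O(c^{-\alpha})$, that the gradient of this error is $O(c^{-\kappa})$ with $0\le\kappa\le\alpha$, and that the vector-valued quantity of interest is nondegenerate. With budget $B$, our estimator recovers the whole CDF in the supremum norm at the rate $B^{-1/2}$ if $\alpha+\kappa>1$, and $B^{-\alpha/(1+\alpha-\kappa)+o(1)}$ otherwise. For $\kappa=\alpha$ this is the rate for the mean. The estimator uses no derivatives, smoothing, pilot samples, or knowledge of $\alpha$ and $\kappa$. We prove that its exponent is minimax optimal. We also prove that the exponent falls back to its value at $\kappa=0$ if the inputs are sampled independently, or if nondegeneracy is replaced by a bounded density. We apply the method to a lognormal elliptic equation and to the joint law of the extrema of a multidimensional diffusion.
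\end{abstract}

\section{Introduction}

Simulation-based design often needs the law of a quantity of interest (QoI), since failure probabilities, quantiles, and joint exceedances are all read off its CDF. When a single run of the high-fidelity model is expensive, plain Monte Carlo cannot deliver this CDF at an acceptable cost.

Multilevel \cite{Heinrich,Giles08} and multifidelity methods \cite{PWG,GGEJ,SU} move most of the work to cheaper models. If a model of cost $c$ has error $O(c^{-\alpha})$ with $\alpha>1/2$, they estimate a mean with error $O(B^{-1/2})$ from a budget $B$, as if the exact model had unit cost. Applied to a CDF, the same construction requires $\alpha>1$ \cite{Avikainen,GHM}. The reason is that an indicator turns a small error in the output into a rare error of size one.

The known remedies are surveyed in \cite{GilesSurvey}. One can smooth the indicator \cite{GNR} or differentiate an integrated CDF \cite{KN}, with a gain that depends on how many derivatives the CDF has. Selective refinement \cite{EHM,HST} concentrates the work near one prescribed threshold. Preintegration \cite{BBT,GKS1} integrates out one input along which the output is monotone, and recovers the multilevel variance rates of Lipschitz functionals; see \cite{XW,BST} for recent developments and \cite{GKS2} for the loss of smoothness without monotonicity. For stochastic differential equations, Malliavin weights \cite{AN} and path branching \cite{GH} use the internal structure of the simulator. We know of no result that gives the rate of the mean for the whole CDF of a general black-box model, nor of matching lower bounds for that problem.

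Our starting point is the work of Han, Kramer, Lee, Narayan, and Xu \cite{HKLNX}. Their algorithm cvMDL estimates a multivariate CDF from a black-box ensemble, using indicators of regression surrogates as control variates. In their elasticity experiment, the earlier AETC-d algorithm \cite{XN}, which adds resampled residuals to cheap outputs, is more accurate at small budgets. It then stalls, because it assumes that the residual is independent of those outputs. This raises the question of whether an expensive residual can be reused across many cheap samples without such an assumption, and how much can be gained.

The paper is organized as follows. Section~\ref{sec:2} recalls the variance of indicator control variates. Section~\ref{sec:3} shows that averaging along a circle of inputs reduces it. Section~\ref{sec:4} approximates the output on a whole circle at about the cost of one evaluation. Section~\ref{sec:5} gives the algorithm and the main theorems, and Section~\ref{sec:6} treats two examples. The longer proofs are in the appendices.

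\subsection{Contributions}

We say that a problem has \emph{exponent} $r$ if its minimax root-mean-square error is $B^{-r+o(1)}$. Let $\alpha$ and $\kappa$ be the rates at which the models and their gradients converge. Theorems~\ref{main} and~\ref{necessity} establish the following exponents.

\begin{center}
\begin{tabular}{llll}
\toprule
Target & Inputs & QoI & Exponent\\
\midrule
mean & freely chosen & nondegenerate & $\min\{1/2,\ \alpha\}$\\
CDF & freely chosen & nondegenerate & $\min\{1/2,\ \alpha/(1+\alpha-\kappa)\}$\\
CDF & independent & nondegenerate & $\min\{1/2,\ \alpha/(1+\alpha)\}$\\
CDF & freely chosen & bounded density only & $\min\{1/2,\ \alpha/(1+\alpha)\}$\\
\bottomrule
\end{tabular}
\end{center}

\begin{itemize}
\item One algorithm attains the second row for all $\alpha$ and $\kappa$, in every input and output dimension. When $\kappa=\alpha$, the whole CDF has the exponent of the mean. For example, at $\alpha=\kappa=2/3$ the cost of accuracy $\e$ falls from $\e^{-5/2+o(1)}$ to $O(\e^{-2})$. At $\alpha=\kappa=1/2$ it falls from $\e^{-3+o(1)}$ to $\e^{-2+o(1)}$.
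\item Each of the three ingredients (gradient convergence, dependent inputs, nondegeneracy) is needed for this gain. The lower bound in the third row covers cvMDL, AETC-d, smoothing of the indicator, and selective refinement driven by the outputs.
\end{itemize}

Several tools are borrowed. The circles are those of the Maurey--Pisier rotation argument \cite{Pisier}. Interpolating fine corrections on coarse grids is the principle of multilevel parametric integration \cite{Heinrich} and multilevel collocation \cite{TJWG}. The closest precedents for averaging indicators over dependent samples are preintegration \cite{BBT} and path branching \cite{GH}, and our nondegeneracy condition is a two-point estimate analogous to \cite[Assumption~3.1]{GH}. The lower bounds adapt the bump constructions of information-based complexity \cite{Novak} and deconvolution \cite{Fan}.

\subsection{Notation}

We write $|\cdot|$ for Euclidean and Hilbert norms, $\|\xi\|_p=(\E|\xi|^p)^{1/p}$, and $x^{(i)}$ for the $i$th component of $x$. Inequalities between vectors are componentwise, and $F_Y(x)=\P(Y\le x)$. The standard normal density and CDF are $\varphi$ and $\Phi$. Constants hidden by $\lesssim$ do not depend on the budget, the level, or the threshold $x$.

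The input $W$ is a vector of $D\le\infty$ independent standard normal variables. The gradient in $W$ (the Malliavin derivative if $D=\infty$) is $\nabla$, and $\mathbb D^{k,p}$ are the Gaussian Sobolev spaces \cite{Nualart}. The adjoint $\nabla^*$ is defined by $\E\langle\nabla f,v\rangle=\E[f\,\nabla^*v]$ for $f\in\mathbb D^{1,2}$. For smooth $v$ and finite $D$, one has $\nabla^*v=\langle v,W\rangle-\operatorname{div}v$.

\subsection{Model assumptions}

The QoI is $Y=Y(W)\in\R^d$. We can evaluate models $X_0,X_1,\dots$ with values in $\R^d$, and one evaluation of $X_\ell$ is charged $2^\ell$. A finite ensemble that contains $Y$ is included by repeating models. The $X_\ell$ may be fitted surrogates, such as the linear approximators of \cite{HKLNX}.

An \emph{algorithm with budget $B$} chooses pairs $(\ell,w)$, adaptively and at random, and observes $X_\ell(w)$ at a total cost of at most $B$. An \emph{independent-input algorithm} instead has an unobserved sequence $W^1,W^2,\dots$ of independent copies of $W$. It adaptively chooses pairs $(\ell,k)$ and observes $X_\ell(W^k)$. This contains the sampling model of \cite{HKLNX}, and also allows an input to be revisited after its cheap outputs have been seen.

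Fix a product of closed intervals $\T\subseteq\R^d$, possibly all of $\R^d$. The risk of an estimator is
\[
\risk(\widehat F)=\Big\|\sup_{x\in\T}|\widehat F(x)-F_Y(x)|\Big\|_2 .
\]
For an integrable weight $\omega$ supported in $\T$, the weighted $L^2$ loss of \cite{HKLNX} is at most $\|\omega\|_{L^1}\risk(\widehat F)^2$.

\subsection{Summary of the algorithm}

\begin{itemize}
\item \emph{Draw a circle.} Two independent inputs span a closed curve, every point of which has the input distribution.
\item \emph{Evaluate the models.} Cheap models are run at many equally spaced points of the circle, and expensive models at few.
\item \emph{Reuse the corrections.} Each cheap output is corrected by the model differences observed at nearby points. The corrected outputs give an empirical CDF.
\item \emph{Remove the bias.} These CDFs are combined over resolutions and circles in a telescoping sum.
\end{itemize}

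\section{Background: indicator control variates}\label{sec:2}

Consider one surrogate $H=W^{(1)}$ of unit cost and the QoI $Y=W^{(1)}+\delta W^{(2)}$ of cost $c_Y\ge1$, where $\delta\le1$. For the mean, the residual $Y-H$ has variance $\delta^2$. An optimized two-level estimator therefore has mean-square error of order $(1+c_Y\delta^2)/B$.

For the CDF at $x\in[0,1]$, even the best control variate based on $H$ leaves the variance
\[
\E\Var\big[\one_{\{Y\le x\}}\mid H\big]
=\E\Big[\Phi\Big(\frac{x-H}{\delta}\Big)\Phi\Big(\frac{H-x}{\delta}\Big)\Big]\asymp\delta .
\]
With $\omega=\one_{[0,1]}$, the optimal loss of cvMDL \cite[Section~3.3]{HKLNX} is thus at least of order $c_Y\delta/B$. Each expensive residual is informative only about thresholds in an interval of length about $\delta$. To recover $\delta^2$, one residual must be made informative about a range of thresholds of length of order one.

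\section{Variance reduction along circles}\label{sec:3}

\subsection{Circle averages}

Let $W'$ be an independent copy of $W$, and put
\[
W_\theta=\cos(2\pi\theta)\,W+\sin(2\pi\theta)\,W'.
\]
This process is stationary with period one, and each $W_\theta$ has the law of $W$. For a random curve $Z:[0,1)\to\R^d$, define
\[
G_Z(x)=\Leb\{\theta\in[0,1):Z(\theta)\le x\}.
\]
We write $G_Y$ when $Z(\theta)=Y(W_\theta)$, so that $\E G_Y=F_Y$.

A perturbation of size $\e$ affects $G_Y(x)$ only through the angles at which some component is within $\e$ of its threshold. We call $Y$ \emph{nondegenerate on $\T$} if for every $\eta>0$ there is $\Lambda_\eta$ such that
\begin{equation}\label{nondeg}
\big\|\Leb\{\theta\in[0,1):|Y^{(i)}(W_\theta)-x^{(i)}|\le\e\}\big\|_2\le\Lambda_\eta\,\e^{1-\eta}
\qquad(x\in\T,\ i\le d,\ 0<\e\le1).
\end{equation}

\begin{lemma}\label{lem:var}
Assume \eqref{nondeg}. For every $\nu\in(0,1)$ there is $p\ge2$ such that every random curve $Z$ satisfies
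\[
\sup_{x\in\T}\|G_Z(x)-G_Y(x)\|_2\lesssim e^\nu,\qquad e=\sup_\theta\|Z(\theta)-Y(W_\theta)\|_p .
\]
\end{lemma}

\begin{proof}
We may assume $0<e<1$. For every $\e>0$,
\[
|G_Z(x)-G_Y(x)|\le\Leb\{\theta:|Z(\theta)-Y(W_\theta)|>\e\}+\sum_{i=1}^d\Leb\{\theta:|Y^{(i)}(W_\theta)-x^{(i)}|\le\e\}.
\]
The first term lies in $[0,1]$ and has mean at most $(e/\e)^p$. For $\e=e^{p/(p+2)}$ its $L^2$ norm is therefore at most $\e$. The total norm is at most $(1+d\Lambda_\eta)e^{(1-\eta)p/(p+2)}$. Take $\eta$ small and $p$ large.
\end{proof}

Thus the variance is nearly quadratic in the model error, as it is for a mean.

\subsection{A criterion for nondegeneracy}

It is enough that each component of $Y$ increases along some vector field. The field may vary with the input and with the component, and the algorithm does not use it.

\begin{lemma}\label{lem:field}
Let $f\in\mathbb D^{1,2}$ be scalar, let $v$ be in the domain of $\nabla^*$, and let $\Lambda\ge1+\|v\|_p+\|\nabla^*v\|_p$ for some $p\ge2$. Let $x\in\R$ and $\e\in(0,1]$ satisfy
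\begin{equation}\label{ascent}
\E\big[(1-\langle\nabla f,v\rangle)_+\one_{\{|f-x|\le2\e\}}\big]\le\e^2 .
\end{equation}
Then
\[
\big\|\Leb\{\theta\in[0,1):|f(W_\theta)-x|\le\e\}\big\|_2^2\le C_p\Lambda^2\e^{2-1/p}\log(2/\e).
\]
\end{lemma}

\begin{proof}
By stationarity the left side is $\int_0^1P(\theta)\,d\theta$, where
\[
P(\theta)=\P\big(|f(W)-x|\le\e,\ |f(W_\theta)-x|\le\e\big).
\]
Choose $\psi\in C^1$ with $\psi(x)=0$ and $\one_{[x-\e,x+\e]}\le\psi'\le\one_{[x-2\e,x+2\e]}$. Then $|\psi|\le2\e$, and
\begin{equation}\label{psi}
\one_{\{|f-x|\le\e\}}\le\psi'(f)\langle\nabla f,v\rangle+(1-\langle\nabla f,v\rangle)_+\one_{\{|f-x|\le2\e\}} .
\end{equation}
Here and below $f$ and $v$ are evaluated at $W$. Put $c=\cos2\pi\theta$ and $s=\sin2\pi\theta$, and suppose $s\ne0$. Let $\chi$ be a smooth function of finitely many coordinates, bounded together with its gradient. Integration by parts in $W$ and in $W'$ gives, respectively,
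\begin{align*}
\E[\chi(W_\theta)\psi'(f)\langle\nabla f,v\rangle]&=\E[\chi(W_\theta)\psi(f)\nabla^*v]-c\,\E[\psi(f)\langle(\nabla\chi)(W_\theta),v\rangle],\\
s\,\E[\psi(f)\langle(\nabla\chi)(W_\theta),v\rangle]&=\E[\chi(W_\theta)\psi(f)\langle W',v\rangle].
\end{align*}
Hence
\[
\E[\chi(W_\theta)\psi'(f)\langle\nabla f,v\rangle]=\E\Big[\chi(W_\theta)\psi(f)\Big(\nabla^*v-\frac cs\langle W',v\rangle\Big)\Big].
\]
This identity contains no derivative of $\chi$, so it extends to all bounded measurable $\chi$.

Taking $\chi=1$ and $c=0$, and using \eqref{psi}, we obtain $\P(|f-x|\le\e)\le3\Lambda\e$. Next take $\chi=\one_{\{|f-x|\le\e\}}$. Since $\|\langle W',v\rangle\|_p\le C_p\|v\|_p$, H\"older's inequality gives
\[
P(\theta)\le2\e\,(3\Lambda\e)^{1-1/p}\,C_p\Lambda/|s|+\e^2 .
\]
Integrate this bound where $|s|\ge\e$, and use $P(\theta)\le3\Lambda\e$ elsewhere.
\end{proof}

In particular, $Y$ is nondegenerate on $\R^d$ if each component $f$ has a field with $\langle\nabla f,v\rangle\ge1$ for which $v$ and $\nabla^*v$ have all moments. A constant field gives the case of a monotone direction with slope bounded below. Monotonicity is not needed, however. If $f\in\mathbb D^{2,p}$ and $|\nabla f|^{-1}\in L^p$ for all $p$, one can take the classical field $v=\nabla f/|\nabla f|^2$ \cite[Section~2.1]{Nualart}. No joint density of $Y$ is required.

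\section{Constructing curves from low-fidelity models}\label{sec:4}

Evaluating an expensive model along the whole circle would cancel the gain. We evaluate only its correction, and only at a few angles. Set $\Delta_0=X_0$ and $\Delta_\ell=X_\ell-X_{\ell-1}$. Let $K_i$ be the largest power of two not exceeding $9\cdot2^i/(i+3)^2$. Then $K_0=1$ and $K_i$ divides $K_{i+1}$. With $[\theta]_i=\lfloor K_i\theta\rfloor/K_i$, define
\begin{equation}\label{curve}
Z_j(\theta)=\sum_{\ell=0}^j\Delta_\ell\big(W_{[\theta]_{j-\ell}}\big).
\end{equation}
This curve is constant on $K_j$ equal arcs, so $G_{Z_j}$ is the empirical CDF of $K_j$ corrected outputs.

\begin{lemma}\label{lem:curve}
The pair $(Z_j,Z_{j-1})$ can be computed at cost at most $6\cdot2^j$. If $Y$ and the $X_\ell$ belong to $\mathbb D^{1,p}$, then
\[
e_j:=\sup_\theta\|Z_j(\theta)-Y(W_\theta)\|_p\lesssim\|Y-X_j\|_p+\sum_{\ell=0}^j\min\Big\{\|\Delta_\ell\|_p,\ \frac{\|\nabla\Delta_\ell\|_p}{K_{j-\ell}}\Big\}.
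\]
\end{lemma}

\begin{proof}
The grids are nested, so $Z_{j-1}$ needs no evaluations beyond those for $Z_j$. Their cost is at most
\[
\tfrac32\sum_{\ell\le j}2^\ell K_{j-\ell}\le\tfrac{27}2\,2^j\sum_{k\ge3}k^{-2}<6\cdot2^j .
\]
For smooth $f$, we have $\frac{d}{d\theta}f(W_\theta)=2\pi\langle\nabla f(W_\theta),W_{\theta+1/4}\rangle$, and $W_{\theta+1/4}$ is independent of $W_\theta$. Hence $\|f(W_\theta)-f(W_{\theta'})\|_p\le C_p|\theta-\theta'|\,\|\nabla f\|_p$. This extends to $\mathbb D^{1,p}$ by density. The left side is also at most $2\|f\|_p$. Apply both bounds to each term of \eqref{curve}, and use $\sum_{\ell\le j}\Delta_\ell=X_j$.
\end{proof}

\section{Algorithms}\label{sec:5}

\subsection{The circle estimator}

Put $\xi_0=G_{Z_0}$ and $\xi_j=G_{Z_j}-G_{Z_{j-1}}$, with both curves built on the same circle. The function $\xi_j$ can have narrow spikes near the critical values of the curve. At the fine levels, where few circles are drawn, we control these by the median-of-means method \cite{NY}.

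\begin{algorithm}[Circle estimator]\label{alg}
The input is the budget $B$.
\begin{enumerate}
\item Let $N_j=\lfloor B/(10(j+1)^22^j)\rfloor$, and let $R$ be the smallest odd integer not below $16(d+1)\log B$. Let $J$ be the largest $j$ with $N_j\ge R$. We assume that $B$ is large enough for $J$ to exist.
\item For each $j\le J$, compute $N_j$ independent copies of $\xi_j$.
\item If $2^j\le B^{1/4}$, let $\widehat\xi_j(x)$ be their average. Otherwise, form $R$ disjoint blocks of $\lfloor N_j/R\rfloor$ copies and let $\widehat\xi_j(x)$ be the median of the block averages.
\item Return $\widehat F=\sum_{j=0}^J\widehat\xi_j$.
\end{enumerate}
\end{algorithm}

By Lemma~\ref{lem:curve}, the cost is at most $\pi^2B/10<B$. The output is stored as $O(B)$ points of $\R^d$, which are formed with $O(dB)$ additions. No grid in the output space is needed.

\subsection{Monotonicity of the estimator}

The function $\widehat F$ need not be a CDF. Let $\widetilde F$ be a CDF whose uniform distance to $\widehat F$ on $\T$ is within $1/B$ of the smallest possible. Then $\risk(\widetilde F)\le2\risk(\widehat F)+1/B$, so the rates below can be attained by a probability distribution without further model evaluations. For $d=1$, taking the running maximum and clipping to $[0,1]$ restores monotonicity and does not increase the error.

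\subsection{Convergence and optimality}

We use two assumptions.

\begin{assumption}\label{ass1}
Let $\alpha>0$ and $0\le\kappa\le\alpha$. For every $p\ge2$, the functions $Y$ and $X_\ell$ belong to $\mathbb D^{1,p}$, and
\[
\|\nabla Y\|_p\le A_p,\qquad\|Y-X_\ell\|_p\le A_p2^{-\alpha\ell},\qquad\|\nabla(Y-X_\ell)\|_p\le A_p2^{-\kappa\ell}\qquad(\ell\ge0).
\]
\end{assumption}

\begin{assumption}\label{ass2}
The QoI is nondegenerate on $\T$ in the sense of \eqref{nondeg}.
\end{assumption}

Only one derivative in the input appears, and no continuity of a density is assumed. Let $\M(\alpha,\kappa)$ be the class of ensembles, of any input dimension, that satisfy both assumptions with given constants $A_p$ and $\Lambda_\eta$. In the lower bounds we take $\T=\R^d$ and assume that these constants exceed thresholds depending only on $d$ and on $p$ or $\eta$. Define
\[
r(\alpha,\kappa)=\min\Big\{\frac12,\ \frac{\alpha}{1+\alpha-\kappa}\Big\}.
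\]

\begin{theorem}[Minimax rate]\label{main}
The following hold for all sufficiently large $B$.
\begin{enumerate}[label=(\alph*)]
\item Uniformly over $\M(\alpha,\kappa)$, Algorithm~\ref{alg} satisfies
\[
\risk(\widehat F)\lesssim
\begin{cases}
B^{-1/2}&\text{if }\alpha+\kappa>1,\\
B^{-r(\alpha,\kappa)+\eta}\ \text{ for every }\eta>0&\text{if }\alpha+\kappa\le1.
\end{cases}
\]
\item Every algorithm with budget $B$ satisfies $\sup_{\M(\alpha,\kappa)}\risk(\widehat F)\gtrsim B^{-r(\alpha,\kappa)}$.
\end{enumerate}
\end{theorem}

The next theorem identifies the two ends of this scale of exponents.

\begin{theorem}[Comparison]\label{necessity}
For every $0\le\kappa\le\alpha$:
\begin{enumerate}[label=(\alph*)]
\item Estimation of $\E Y$ on $\M(\alpha,\kappa)$ has exponent $r(\alpha,\alpha)$.
\item Estimation of $F_Y$ on $\M(\alpha,\kappa)$ by independent-input algorithms has exponent $r(\alpha,0)$.
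\item Replace Assumption~\ref{ass2} by the requirement that each $Y^{(i)}$ has a density bounded by $3$. Then estimation of $F_Y$ by arbitrary algorithms has exponent $r(\alpha,0)$.
\end{enumerate}
\end{theorem}

Consequently, the CDF has the exponent of the mean if and only if $\kappa=\alpha$ or $\alpha+\kappa\ge1$. Whenever $\alpha<1$ and $\kappa>0$, every independent-input algorithm is worse than Algorithm~\ref{alg} in the worst case, by a power of the budget.

For a fixed finite ensemble, which is the setting of \cite{HKLNX}, the gain appears in the leading constant.

\begin{corollary}\label{cor:two}
Let $H$ have unit cost and let $Y$ have cost $c_Y=2^L$, $L\ge1$. Suppose that Assumption~\ref{ass2} holds and that, for some $\delta\le1$ and all $p\ge2$,
\[
\|\nabla Y\|_p\le A_p,\qquad\|Y-H\|_p+\|\nabla(Y-H)\|_p\le A_p\delta .
\]
Take $X_\ell=H$ for $\ell<L$ and $X_\ell=Y$ otherwise. For every $\eta>0$, Algorithm~\ref{alg} satisfies
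\[
\limsup_{B\to\infty}B\,\risk(\widehat F)^2\lesssim1+c_Y(\log c_Y)^3\,\delta^{2-\eta},
\]
with a constant independent of $c_Y$ and $\delta$.
\end{corollary}

This should be compared with $1+c_Y\delta^2$ for the mean and with the lower bound $c_Y\delta$ for cvMDL in Section~\ref{sec:2}.

\subsection{Outline of the proofs}

The upper bounds follow from Lemmas~\ref{lem:var} and~\ref{lem:curve} and the next proposition, which turns pointwise second moments into a uniform bound. The logarithmic factors depend only on the level, and for this reason no logarithm remains when $\alpha+\kappa>1$.

\begin{proposition}\label{prop:uniform}
Apply steps 2--4 of Algorithm~\ref{alg} to any sequence of random curves $Z_j$, with any $J$ such that $N_J\ge R$. Put $\sigma_j=\sup_{x\in\T}\|\xi_j(x)\|_2$. With a constant depending only on $d$,
\[
\risk(\widehat F)\lesssim\sup_{x\in\T}|\E G_{Z_J}(x)-F_Y(x)|+B^{-1/2}\Big(1+\sum_{j=0}^J(j+1)^{3/2}2^{j/2}\sigma_j\Big).
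\]
\end{proposition}

The lower bounds hide many independent signs in $F_Y$, in such a way that one expensive evaluation reveals at most one sign. For Theorem~\ref{necessity}(b), the cheap models do depend on the signs, but the laws of their outputs almost do not. Evaluations at nearby inputs can detect the signs, and evaluations at independent inputs cannot. The proofs are in Appendix~\ref{app:main}.

\section{Examples}\label{sec:6}

We treat analogues of the first two test problems in \cite{HKLNX}. The proofs are in Appendix~\ref{app:ex}.

\subsection{Compliance of a random elliptic problem}

Let $\mathcal D\subset\R^n$, $n\in\{2,3\}$, be a bounded convex polyhedral domain, and let $0\ne f\in L^2(\mathcal D)$. Let $u\in H^1_0(\mathcal D)$ solve
\[
-\nabla_z\cdot(a\nabla_zu)=f,\qquad a(z)=\exp\Big(\sum_{i=1}^DW^{(i)}\phi_i(z)\Big),
\]
where $D<\infty$, the $\phi_i$ are Lipschitz, and $\inf\phi_1>0$. The QoI is the compliance $Y=\int fu$. Let $X_\ell$ be its piecewise linear Galerkin approximation on a quasi-uniform mesh of size $h\asymp2^{-\ell/n}$. As in \cite{HKLNX}, we take the cost proportional to the number of unknowns.

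\begin{proposition}\label{prop:pde}
Assumptions~\ref{ass1} and~\ref{ass2} hold with $\alpha=\kappa=2/n$ and $\T=\R$. Hence $\risk(\widehat F)\lesssim B^{-1/2}$.
\end{proposition}

For $n=3$, the standard bound for multilevel indicators is $B^{-2/5+o(1)}$.

\subsection{Extrema of a multidimensional diffusion}

Identify $W$ with an $n$-dimensional Brownian motion, and consider
\[
dS=b(S)\,dt+\sigma(S)\,dW(t),\qquad S(0)=s_0\in\R^n,\qquad0\le t\le1 .
\]
Assume that $b$ and $\sigma$ are bounded with bounded continuous derivatives up to order two, and that $\sigma$ has a bounded inverse. The noise need not be commutative. For a fixed $\rho>0$, let
\[
Y=\big(\min_tS^{(i)}(t),\ \max_tS^{(i)}(t)\big)_{i\le n},\qquad
\T=\prod_{i\le n}(-\infty,s_0^{(i)}-\rho]\times[s_0^{(i)}+\rho,\infty).
\]
Here we apply \eqref{curve} to Euler paths and take the extrema afterwards.

\begin{proposition}\label{prop:sde}
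For every $\eta>0$, there is an algorithm based on the Euler scheme with $\risk(\widehat F)\lesssim B^{-1/2+\eta}$. It constructs $\widehat F$ with $O(B)$ arithmetic operations, comparisons, Gaussian draws, and evaluations of $b$ and $\sigma$.
\end{proposition}

Selective refinement \cite{HST} and path branching \cite{GH} reach comparable rates for a single prescribed event. Proposition~\ref{prop:sde} covers all combinations of upper and lower barriers in $\T$ at once.

\section{Conclusions}

The gap between estimating a mean and estimating a CDF is unavoidable with independent inputs, but it can be closed when the inputs may be correlated. We determined the minimax exponent in terms of the convergence rates of the models and their gradients, and attained it with one black-box algorithm.

The method requires control of the inputs, and it takes the sequence of models as given. When $\alpha+\kappa\le1$, our upper and lower bounds differ by a factor $B^{o(1)}$. We have not used weak convergence rates beyond those implied by Assumption~\ref{ass1}, and we have not tested the constants numerically.

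\appendix

\section{Proofs of the main results}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:uniform}}

Since $\sum_{j\le J}\E\xi_j=\E G_{Z_J}$, it suffices to bound the sum of
\[
E_j=\Big\|\sup_{x\in\T}|\widehat\xi_j(x)-\E\xi_j(x)|\Big\|_2 .
\]

\emph{Brackets.} Let $\mu$ be the sum of the laws of $Z_j(\Theta)$ and $Z_{j-1}(\Theta)$, where $\Theta$ is uniform and independent of the curves. For $j=0$, omit all terms with $Z_{j-1}$. Given $\e\in(0,1]$, cut each axis into at most $3d/\e$ intervals whose interiors have marginal $\mu$-mass at most $\e/d$. Every orthant $(-\infty,x]$ then lies between a closed grid orthant $O^-$ and an open grid orthant $O^+$ with $\mu(O^+\setminus O^-)\le\e$. Define
\[
\xi^\pm=\Leb\{\theta:Z_j(\theta)\in O^\pm\}-\Leb\{\theta:Z_{j-1}(\theta)\in O^\mp\}.
\]
There are at most $(3d/\e)^d$ such pairs, and
\begin{equation}\label{bracket}
\xi^-\le\xi_j(x)\le\xi^+,\qquad\E(\xi^+-\xi^-)\le\e,\qquad\|\xi^+-\xi^-\|_2\le\sqrt{2\e}.
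\end{equation}

\emph{Levels with $2^j\le B^{1/4}$.} Consider a class of functions bounded by one, with $L^2$ norms less than $\tau$, and let $I=\int_0^\tau(1+\log N_{[\,]}(u))^{1/2}du$ be its $L^2$ bracketing integral. The uniform deviation $V$ of an average of $N$ independent samples satisfies
\[
\E V\lesssim\frac I{\sqrt N}+\frac{I^2}{\tau^2N},\qquad\|V\|_2\lesssim\E V+\frac\tau{\sqrt N}+\frac1N .
\]
The first bound is \cite[Lemma~19.36]{vdV}, and the second follows by integrating Talagrand's inequality \cite{Bousquet}. Take $\tau=\sigma_j+2^{-j}$. By \eqref{bracket}, $I\lesssim\tau\sqrt{j+1}$, and so
\begin{equation}\label{coarse}
E_j\lesssim(\sigma_j+2^{-j})\sqrt{\frac{j+1}{N_j}}+\frac{j+1}{N_j}.
\end{equation}

\emph{Levels with $2^j>B^{1/4}$.} Take $\e=B^{-2}$, and keep only the brackets that arise from points of $\T$. Their endpoints have $L^2$ norm at most $\sigma_j+2/B$. Let $M=\lfloor N_j/R\rfloor$. By Chebyshev's inequality, a block average of an endpoint differs from its mean by more than $2(\sigma_j+2/B)/\sqrt M$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\exp(-R/8)\le B^{-2d-2}$.

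There are $O(B^{2d})$ endpoints, and the median of block averages is monotone in the data. Outside an event of probability $O(B^{-2})$, we therefore have
\[
\sup_{x\in\T}|\widehat\xi_j(x)-\E\xi_j(x)|\le B^{-2}+2(\sigma_j+2/B)/\sqrt M .
\]
The left side never exceeds $2$. Since $R\lesssim j+1$ at these levels,
\begin{equation}\label{fine}
E_j\lesssim\sigma_j\sqrt{(j+1)/N_j}+1/B .
\end{equation}

Finally, $N_j\ge B/(20(j+1)^22^j)$ and $J\le\log_2B$. The terms of \eqref{coarse} and \eqref{fine} that do not contain $\sigma_j$ sum to $O(B^{-1/2})$. The remaining terms give the stated sum. \qed

\subsection{Proofs of the upper bounds}

\subsubsection{Theorem~\ref{main}(a)}

Let $\lambda=\min\{1,\alpha/(1+\alpha-\kappa)\}$, and note that $\lambda\le\alpha$. For $0\le\ell\le j$,
\[
\min\{2^{-\alpha\ell},\,2^{-\kappa\ell-(j-\ell)}\}\le2^{-\lambda j}.
\]
For $\kappa\ge1$ this follows from the second entry. For $\kappa<1$, take the geometric mean of the two entries with weights $1-\lambda$ and $\lambda$, and use $(1-\lambda)\alpha+\lambda\kappa=\lambda$. Since $1/K_i\le(i+3)^22^{-i}$, Lemma~\ref{lem:curve} gives $e_j\lesssim(j+1)^32^{-\lambda j}$ for every $p$. For $\ell=0$ only the gradient bound is used.

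By Lemma~\ref{lem:var}, the bias is $O(e_J^\nu)$ and $\sigma_j\lesssim e_j^\nu+e_{j-1}^\nu$ for $j\ge1$. Also $\sigma_0\le1$. Proposition~\ref{prop:uniform} yields
\begin{equation}\label{master}
\risk(\widehat F)\lesssim e_J^\nu+B^{-1/2}\Big(1+\sum_{j=0}^J(j+1)^{3/2}2^{j/2}e_j^\nu\Big),\qquad\frac B{\log^3B}\lesssim2^J\le B .
\end{equation}
If $\alpha+\kappa>1$, then $\lambda>1/2$. Choose $\nu$ with $\nu\lambda>1/2$. The sum is then bounded and $e_J^\nu=o(B^{-1/2})$. Otherwise $\lambda=r(\alpha,\kappa)$, and \eqref{master} is at most $B^{-\nu\lambda}$ times a power of $\log B$. Take $\nu$ close to one. \qed

\subsubsection{Corollary~\ref{cor:two}}

Only $\Delta_0$ and $\Delta_L$ can be nonzero, so $e_j\lesssim1/K_j+\delta/K_{(j-L)_+}$. For $\nu>1/2$, the sum in \eqref{master} is $O(1+L^{3/2}2^{L/2}\delta^\nu)$, and $e_J^\nu=o(B^{-1/2})$. Take $2\nu\ge2-\eta$. \qed

\subsubsection{Theorem~\ref{necessity}}

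For (a), use the multilevel Monte Carlo complexity theorem \cite{Giles08,Giles15}. The variance of $X_0$ is bounded by the Gaussian Poincar\'e inequality.

In both (b) and (c), we have $\P(|Y^{(i)}-x^{(i)}|\le\e)\lesssim\e^{1-\eta}$. Splitting at $|X_j-Y|=\e$, as in Lemma~\ref{lem:var}, gives
\[
\P\big(\one_{\{X_j\le x\}}\ne\one_{\{Y\le x\}}\big)\lesssim2^{-\nu\alpha j}\qquad\text{for every }\nu<1 .
\]
Apply Proposition~\ref{prop:uniform} to the constant curves $Z_j\equiv X_j(W)$. This is an independent-input algorithm, with $\sigma_j\lesssim2^{-\nu\alpha j/2}$ and bias $O(2^{-\nu\alpha J})$. The choice $2^J\asymp B^{1/(1+\alpha)}$ gives the exponent $r(\alpha,0)$. \qed

\subsection{Proofs of the lower bounds}

We take $d=1$; for larger $d$, repeat the output in each component. Every proof bounds the average risk under a prior, so it suffices to consider deterministic algorithms.

\subsubsection{The bounds $B^{-1/2}$ and $B^{-\alpha}$}

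Let $D\ge B$, add an input $W^{(0)}$, and take
\[
Y=X_\ell=W^{(0)}+\Big|\sum_{i=1}^Da_iW^{(i)}\Big|,\qquad a\sim N(0,\varsigma^2I/D),\qquad\varsigma\in\{1,\ 1+cB^{-1/2}\}.
\]
When $|a|\le2$, this ensemble belongs to all the classes considered, by Lemma~\ref{lem:field} with a constant field. The observations are determined by $\lfloor B\rfloor$ inner products of $a$ with adaptively chosen orthonormal vectors. These are independent $N(0,\varsigma^2/D)$ variables. The two values of $\varsigma$ thus give laws with relative entropy $O(c^2)$, and with total variation distance at most $1/2$ when $c$ is small.

As $D\to\infty$, $|a|\to\varsigma$ in probability. Both $\E Y$ and $F_Y(0)$ are smooth functions of $|a|$ with nonzero derivative at $1$. Le Cam's two-point argument gives the lower bound $B^{-1/2}$ for each of them.

Next take $Y=W^{(1)}\pm B^{-\alpha}$, with $X_\ell=W^{(1)}$ if $2^\ell\le B$ and $X_\ell=Y$ otherwise. The sign cannot be observed, so the mean has error at least $B^{-\alpha}$. This completes the proof of Theorem~\ref{necessity}(a).

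\subsubsection{Hidden signs}

\begin{lemma}\label{lem:signs}
Consider ensembles indexed by $\tau\in\{\pm1\}^m$, with CDFs $F_\tau=F_*+\sum_j\tau_j\Gamma_j$. Suppose that for every outcome of an algorithm, the likelihood of $\tau$ is the product of a factor in $[1/2,2]$ and a function of at most $m/2$ signs. These signs may depend on the outcome. Then the average of $\risk(\widehat F)^2$ over $\tau$ is at least $\frac m8\min_j\int_0^1\Gamma_j^2$.
\end{lemma}

\begin{proof}
Under the uniform prior, the posterior is at least $1/4$ times the posterior obtained by dropping the first factor. Under the latter, at least $m/2$ signs are uniform, and independent of each other and of the rest. Each contributes $\Gamma_j(x)^2$ to the variance of $F_\tau(x)$. Integrate over $x\in[0,1]$.
\end{proof}

The next two proofs use the following family. Fix a nonzero smooth function $\beta$ supported in $(0,1)$, with $|\beta|\le\varphi(1)/2$ and $\int y^i\beta(y)\,dy=0$ for $0\le i<k$. For $h=1/m$ and $a\in(0,1]$, define the density
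\begin{equation}\label{family}
f_\tau(y)=\varphi(y)+a\sum_{j=0}^{m-1}\tau_j\,\beta(y/h-j).
\end{equation}
Its CDF has the form in Lemma~\ref{lem:signs}, with $\int_0^1\Gamma_j^2=c_\beta a^2h^3$. Put $g_\tau=F_\tau^{-1}\circ\Phi$ and $Y=g_\tau(W^{(1)})$.

The map $g_\tau$ is the identity outside $[0,1]$. It maps each cell $[jh,(j+1)h]$ onto itself, and on that cell it depends only on $\tau_j$. From $|F_\tau-\Phi|\le ah\varphi(1)/2$ and $g_\tau'=\varphi/(f_\tau\circ g_\tau)$, we obtain
\begin{equation}\label{gbounds}
|g_\tau(w)-w|\le ah/2,\qquad|g_\tau'-1|\le3a,\qquad g_\tau'\ge1/3 .
\end{equation}
Lemma~\ref{lem:field} with a constant field gives Assumption~\ref{ass2}, with constants independent of $\beta$, $a$, $m$, and $\tau$.

\subsubsection{Theorem~\ref{main}(b)}

Let $L$ be the smallest integer with $2^{(1+\alpha-\kappa)L}\ge2B$. In \eqref{family}, take $k=1$, $a=2^{-\kappa L}$, and $m=\lceil2^{(\alpha-\kappa)L}\rceil$. Then $2^{-\alpha L-1}\le ah\le2^{-\alpha L}$. Let $X_\ell=W^{(1)}$ for $\ell<L$ and $X_\ell=Y$ otherwise. Assumption~\ref{ass1} follows from \eqref{gbounds}.

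An algorithm can evaluate $Y$ at most $B2^{-L}\le m/2$ times, and each value depends on at most one sign. Lemma~\ref{lem:signs} gives a worst-case risk $\gtrsim ah\gtrsim B^{-\alpha/(1+\alpha-\kappa)}$. Combine this with the bound $B^{-1/2}$. \qed

\subsubsection{Theorem~\ref{necessity}(b)}

Fix $\eta>0$ and put $\delta=B^{-\alpha/(1+\alpha)}$. In \eqref{family}, take $k\ge3/\eta$, $a=1$, and $m=\lceil2B^\eta/\delta\rceil$. Let $X=Y+\delta W^{(2)}$. Set $X_\ell=X$ if $2^{-\alpha\ell}\ge\delta$, and $X_\ell=Y$ otherwise. These ensembles lie in $\M(\alpha,\alpha)\subseteq\M(\alpha,\kappa)$. An algorithm observes at most $B\delta^{1/\alpha}=1/\delta\le m/2$ values of $Y$.

Let $\varphi_\delta$ be the $N(0,\delta^2)$ density. The density of $X$ is $q_\tau=f_\tau*\varphi_\delta$, and we compare it with $q=\varphi*\varphi_\delta$. Expand $\varphi_\delta(x-\cdot)$ to order $k-1$ on each cell and use the vanishing moments of $\beta$. For $\delta\le1/2$, this gives
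\[
|q_\tau(x)-q(x)|\lesssim h^k\sup_{y\in[0,1]}|\varphi_\delta^{(k)}(x-y)|
\lesssim\frac{h^k}{\delta^{k+1}}\sup_{y\in[0,1]}\exp(-(x-y)^2)
\lesssim\frac{h^k}{\delta^{k+1}}\,q(x).
\]
The last step uses $(x-y)^2\ge x^2/2-1$. Since $h^k/\delta^{k+1}\le B^{1-\eta k}\le B^{-2}$, we have $|q_\tau/q-1|\le1/(2B)$ everywhere once $B$ is large.

We may assume that no observation is repeated. Group the factors of the likelihood by input, which is valid for adaptive algorithms because the inputs are independent. An input contributes
\[
q_\tau(x),\qquad f_\tau(y),\qquad\text{or}\qquad f_\tau(y)\varphi_\delta(x-y),
\]
according to whether $X$, $Y$, or both were observed. The last two depend only on the sign of the cell containing $y$. There are at most $B$ factors of the first kind, so their product is the corresponding product of the $q(x)$ times a number in $[1/2,2]$.

Lemma~\ref{lem:signs} now gives a worst-case risk $\gtrsim h\gtrsim B^{-\alpha/(1+\alpha)-\eta}$. Combine this with the bound $B^{-1/2}$. \qed

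\subsubsection{Theorem~\ref{necessity}(c)}

Let $m=\lceil(2B)^{\alpha/(1+\alpha)}\rceil$ and $h=1/m$, and define $u$ by $\Phi(u-1)=1-1/m$. For $0\le j<m$, put
\[
\chi_j=\min\Big\{1,\ \big(W^{(j)}-u\big)_+,\ \big(u-\max_{0\le i<m,\,i\ne j}W^{(i)}\big)_+\Big\},\qquad\chi=\sum_j\chi_j .
\]
The $\chi_j$ are $1$-Lipschitz, and at most one of them is positive at any input. Since $u=O(\sqrt{\log m})$,
\[
\P(\chi_j=1)=(1-\Phi(u+1))(1-1/m)^{m-1}=m^{-1-o(1)}.
\]
With the uniform variables $U=\Phi(W^{(m)})$ and $U'=\Phi(W^{(m+1)})$, define
\[
Y=(1-\chi)U+\sum_j\chi_j\,h\Big(j+\frac{U'}2+\frac{1+\tau_j}4\Big).
\]
Let $X$ be the same expression with every $\tau_j$ replaced by zero. The gradient of $Y$ is bounded by an absolute constant, and both $Y-X$ and its gradient are bounded by $h/4$. Set $X_\ell=X$ if $2^{-\alpha\ell}\ge h$, and $X_\ell=Y$ otherwise. Then Assumption~\ref{ass1} holds with $\kappa=\alpha$.

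Given $\chi=c>0$, the index of the positive $\chi_j$ is uniform by symmetry. Thus $Y=(1-c)U+cV$, where $V$ is independent of $U$ and has density at most $2$. The conditional density of $Y$ is at most $\min\{1/(1-c),2/c\}\le3$. Given $\chi=0$, it is at most one. Hence the ensemble is admissible.

The CDF has the form in Lemma~\ref{lem:signs}, because $\tau_j$ affects $Y$ only on $\{\chi_j>0\}$ and these events are disjoint. Moreover, $Y$ is nondecreasing in $\tau_j$. Considering only the event $\{\chi_j=1\}$, we obtain
\[
|\Gamma_j(x)|\ge\P(\chi_j=1)/4\qquad\text{for }x/h-j\in[1/4,3/4].
\]
An algorithm evaluates $Y$ at most $Bh^{1/\alpha}\le m/2$ times, and each value depends on at most one sign. Lemma~\ref{lem:signs} gives a worst-case risk of at least $m^{-1-o(1)}=B^{-\alpha/(1+\alpha)-o(1)}$. Combine this with the bound $B^{-1/2}$. \qed

\section{Proofs for the examples}\label{app:ex}

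\subsection{Proof of Proposition~\ref{prop:pde}}

Let $Q$ denote random constants bounded by $C\exp(C|W|)$, which have all moments. A prime denotes differentiation in $W^{(i)}$. Energy estimates bound $u$ and $u'$ in $H^1$ by $Q$, and
\[
-\Delta_zu=f/a+\nabla_z\log a\cdot\nabla_zu,\qquad
-\Delta_zu'=-\phi_if/a+\nabla_z\phi_i\cdot\nabla_zu+\nabla_z\log a\cdot\nabla_zu'.
\]
By $H^2$ regularity of the Dirichlet Laplacian on convex domains \cite{Grisvard}, we get $\|u\|_{H^2}+\|u'\|_{H^2}\le Q$.

Let $u_h$ be the Galerkin solution. Orthogonality gives $Y-X_\ell=\int a|\nabla_z(u-u_h)|^2\le Qh^2$. Differentiating,
\[
(Y-X_\ell)'=\int\phi_ia|\nabla_z(u-u_h)|^2+2\int a\nabla_z(u-u_h)\cdot\nabla_z(u'-u_h').
\]
By orthogonality again, $u_h'$ may be replaced by the interpolant of $u'$. Both terms are then bounded by $Qh^2$. Since also $Y'=-\int\phi_ia|\nabla_zu|^2$ is bounded by $Q$, Assumption~\ref{ass1} holds.

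Let $c=\inf\phi_1$. Then $\partial Y/\partial W^{(1)}\le-cY$, and $Y\gtrsim\|f\|_{H^{-1}}^2/\sup a\ge1/Q$. The field $v=(-1/(cY),0,\dots,0)$ thus satisfies $\langle\nabla Y,v\rangle\ge1$ and $|v|+|\nabla^*v|\le Q$. Lemma~\ref{lem:field} gives Assumption~\ref{ass2}. \qed

\subsection{Proof of Proposition~\ref{prop:sde}}

Fix a small $\eta>0$. We treat a maximum; minima are handled in the same way.

\emph{Step 1: stability of the Euler error.}
Let $\widehat S$ be the time-continuous Euler scheme with step $2^{-\ell}$, and put $S_\ell(t)=\widehat S(2^{-\ell}\lfloor2^\ell t\rfloor)$. For a process $V$ that depends on the driving path, write $\partial V=V[W_\theta]-V[W]$. In the filtration of $(W,W')$, the process $W_\theta-W$ is a Brownian motion with variance parameter $O(\theta^2)$. The Burkholder--Davis--Gundy (BDG) and Gronwall inequalities give
\[
\|\sup_t|S-\widehat S|\|_p\lesssim2^{-\ell/2},\qquad\|\sup_t|\partial S|\|_p+\|\sup_t|\partial\widehat S|\|_p\lesssim\theta .
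\]
By the formula for one Euler step, the suprema of $|\widehat S-S_\ell|$ and $|\partial(\widehat S-S_\ell)|$ over a single step have $L^p$ norms $O(2^{-\ell/2})$ and $O(\theta2^{-\ell/2})$. For $g\in\{b,\sigma\}$, the mean value formula gives
\[
|\partial(g(S)-g(S_\ell))|\lesssim|\partial(S-S_\ell)|+|S-S_\ell|\,(|\partial S|+|\partial S_\ell|).
\]
Insert this in
\[
\partial(S-\widehat S)=\int\partial(b(S)-b(S_\ell))\,dt+\int\partial(\sigma(S)-\sigma(S_\ell))\,dW_\theta+\int(\sigma(S)-\sigma(S_\ell))\,d(W_\theta-W).
\]
The BDG, Cauchy--Schwarz, and Gronwall inequalities yield $\|\sup_t|\partial(S-\widehat S)|\|_p\lesssim\theta2^{-\ell/2}$. Taking a maximum over the steps costs a factor $2^{\ell/p}$, and $p$ is arbitrary. Hence, for all $p$,
\begin{equation}\label{euler}
\|\sup_t|S-S_\ell|\|_p+\theta^{-1}\|\sup_t|\partial(S-S_\ell)|\|_p\lesssim2^{-(1/2-\eta)\ell}.
\end{equation}

\emph{Step 2: the curves.}
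Define paths $P_j(\theta,\cdot)$ by \eqref{curve}, with $S_\ell$ in place of $X_\ell$ and with $K_i=2^{\lceil i/2\rceil}$. By \eqref{euler},
\[
\sup_\theta\big\|\sup_t|P_j(\theta,t)-S[W_\theta](t)|\big\|_p\lesssim2^{-(1/2-\eta)j}.
\]
All the Euler paths involved are computed with $O(\sum_\ell2^\ell K_{j-\ell})=O(2^j)$ operations. After that, one value $P_j(\theta,t)$ costs $O(j+1)$.

For each of the $K_j$ arcs, approximate $\max_tP_j^{(i)}(\theta,t)$ as follows. Start with the interval $[0,1]$. At each stage $k=1,\dots,j$, bisect the retained intervals, score each half by the value at its left endpoint, and retain the best $M=\lceil2^{(1/2+4\eta)j}\rceil$, or all of them if there are fewer. The best final score defines the corresponding component of $Z_j(\theta)$. The pair $(Z_j,Z_{j-1})$ costs $O((j+1)^22^{(1+4\eta)j})$ operations.

Fix $\theta$, write $S=S[W_\theta]$, and put $w_k=2^{-k/2+2\eta j}$. Outside an event of probability $O(2^{-qj})$ for every $q$, the following hold:
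\begin{enumerate}[label=(\roman*)]
\item $\sup_t|P_j(\theta,t)-S(t)|\le w_j$;
\item for each $k\le j$, the oscillation of $S$ on every dyadic interval of length $2^{-k}$ is at most $w_k$;
\item the occupation density of $S^{(i)}$ is at most $2^{\eta j}$.
\end{enumerate}
The first two follow from the Markov and BDG inequalities. For (iii), remove the drift by Girsanov's theorem, whose density and its inverse have all moments. Then use ellipticity and the Barlow--Yor inequality $\E\sup_a(L^a_1)^q\le C_q\E\langle N\rangle_1^{q/2}$ for the local times of a continuous martingale $N$ \cite[Chapter~XI]{RY}.

On this event, a dyadic interval of length $2^{-k}$ containing a maximizer of $S^{(i)}$ has score at least $\max S^{(i)}-2w_k$. On any interval of that length with such a score, $S^{(i)}\ge\max S^{(i)}-4w_k$ throughout. By (iii), there are at most $4w_k2^{\eta j+k}$ such intervals, which is at most $M$ for large $j$. An interval containing a maximizer is therefore retained at every stage, and the final error is at most $2w_j$. On the exceptional event, the error is at most $\sup_t|P_j|+\sup_t|S|$, which has bounded moments. Thus $e_j\lesssim2^{-(1/2-2\eta)j}$ for every $p$.

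\emph{Step 3: nondegeneracy.}
It suffices to consider small $\e$. We use an adapted field, as in the Bismut--Elworthy--Li formula \cite{EL}. Put $\gamma=\e^{-\eta}$ and $\mathbf 2=(2,\dots,2)$, and denote the columns of $\sigma$ by $\sigma_k$. Let $V(0)=0$ and
\[
dV=b'(S)V\,dt+\sum_k\sigma_k'(S)V\,dW^{(k)}+\gamma(\mathbf2-V)\,dt,\qquad v=\gamma\,\sigma(S)^{-1}(\mathbf2-V).
\]
By variation of constants, $\langle\nabla S(t),v\rangle=V(t)$. Since $v$ is adapted, $\nabla^*v=\int_0^1v\cdot dW$; see \cite[Sections~1.3, 2.2, and 2.3]{Nualart}.

Let $U=V-\mathbf2$. For $p\ge4$ and large $\gamma$, It\^o's formula and Young's inequality bound the drift of $|U|^p$ by
\[
-p\gamma|U|^p+C(|U|^p+|U|^{p-2})\le-\gamma|U|^p+C'\gamma^{1-p/2}.
\]
Hence $\E|U(t)|^p\lesssim\exp(-\gamma t)+\gamma^{-p/2}$, and $|U(t)|^p+C'\gamma^{1-p/2}(1-t)$ is a nonnegative supermartingale. The maximal inequality shows that $\sup_t|U|$ has moments of all orders bounded uniformly in large $\gamma$, so that $\|v\|_p+\|\nabla^*v\|_p\lesssim\gamma$. It also gives
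\[
\P\Big(\sup_{t\ge\gamma^{-1/2}}|U(t)|\ge1\Big)\lesssim\exp(-\sqrt\gamma)+\gamma^{1-p/2}.
\]

Let $f$ be the maximum of $S^{(i)}$ over a uniform grid of step at most $\e^4$. Then $f\in\mathbb D^{1,2}$, and almost surely $\nabla f=\nabla S^{(i)}(t)$ at a maximizing grid point $t$. Outside an event of probability $O(\e^q)$ for every $q$, we have
\[
|f-\max_tS^{(i)}|\le\e,\qquad\sup_{t\le\gamma^{-1/2}}|S(t)-s_0|<\rho/2,\qquad\inf_{t\ge\gamma^{-1/2}}V^{(i)}(t)\ge1 .
\]
Suppose these hold, that $x\ge s_0^{(i)}+\rho$, and that $|f-x|\le4\e\le\rho/2$. Then every maximizing grid point lies after $\gamma^{-1/2}$, so $\langle\nabla f,v\rangle\ge1$. By the Cauchy--Schwarz inequality on the exceptional event, \eqref{ascent} holds with $2\e$ in place of $\e$.

Lemma~\ref{lem:field} with $p$ large gives $\|\Leb\{\theta:|f(W_\theta)-x|\le2\e\}\|_2\lesssim\e^{1-2\eta}$. The angles at which $f$ differs from the true maximum by more than $\e$ contribute $O(\e)$. Since $\eta$ is arbitrary, \eqref{nondeg} holds on $\T$.

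Steps 2 and 3 allow us to apply \eqref{master}. It gives the risk $O(B^{-1/2+3\eta})$ with $O(B^{1+4\eta})$ operations. Rescaling $B$ and $\eta$ completes the proof. \qed

\end{document}
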